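# Demonstrations and Interactions Multiply: The Minimax Trade-off for Imitation Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how expert demonstrations trade against environment interactions in discounted linear MDPs with $m$ features. Given $n_E$ demonstrations and $n_I\ge n_E$ rollouts, the minimax error of imitation learning is
$$\min\Big\{1,\ \frac1{\sqrt{n_E}}+\frac{m}{\sqrt{(m+n_E)\,n_I}}\Big\},$$
up to logarithms and powers of the effective horizon. The term $1/\sqrt{n_E}$ disappears if the learner observes its own costs. The expert is arbitrary: it may be stochastic and suboptimal, and need not belong to any policy class. A polynomial-time algorithm attains this rate without an exploration assumption. In particular, $\tilde O(\varepsilon^{-2})$ demonstrations and $\tilde O(m^2+\varepsilon^{-2})$ rollouts suffice for error $\varepsilon$, where the earlier guarantee required $\tilde O(m^3\varepsilon^{-2})$ rollouts. The main ingredient is a betting procedure that turns the demonstrations into a center for a proximal point method. This center need not be close to the expert, but it is close in relative entropy to a policy that performs nearly as well.

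## 1 Introduction

We study imitation learning (IL) under the following protocol.

1. The learner receives $n_E$ trajectories of an expert, about whose policy nothing is assumed.
2. The learner runs $n_I$ trajectories of its own in the same unknown environment.
3. The learner returns a policy, which is compared with the expert under the worst cost in a known class.

Viano et al. [1] assess an IL method by three resources: (R1) demonstrations, (R2) interactions and (R3) computation. They gave guarantees for all three in linear MDPs. Later work improved the online bounds, which economize on (R1), and the offline bounds, which dispense with (R2). In the online bounds, however, additional demonstrations do not reduce the number of interactions. This leaves open how much interaction a demonstration can replace.

The obstacle is that an arbitrary expert cannot be learned. In a large state space no state is seen twice, and the expert's past actions need not predict its next one. Only the environment has structure.

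**Our contributions:** We find the optimal trade-off between (R1) and (R2) whenever interactions are at least as plentiful as demonstrations, and we attain it with polynomial (R3). Theorem 1 is the upper bound and Theorem 2 the lower bound. Suppressing logarithms and the horizon, they say the following.

- In the worst case, the first $m$ demonstrations save no interactions. Beyond that point the resources multiply: error $\varepsilon$ requires $n_En_I\asymp m^2/\varepsilon^2$, together with $n_E\gtrsim\varepsilon^{-2}$ if the cost is unknown.
- With $\varepsilon^{-2}$ demonstrations, $m^2+\varepsilon^{-2}$ interactions suffice. Dimension and accuracy thus enter additively.
- If costs are observed, $m/\varepsilon$ demonstrations and $m/\varepsilon$ interactions suffice to compete with any expert.

**Related Literature.** Apprenticeship learning with linear costs goes back to [2, 3]. In discounted linear MDPs, the proximal point method of [1] uses $\varepsilon^{-5}$ interactions under a feature excitation assumption. The assumption was removed in [4], with rate $\varepsilon^{-4}$, and Moulin, Neu and Viano [5] reached $\tilde O(m^3\varepsilon^{-2})$. Offline, $\tilde O(m\varepsilon^{-2})$ demonstrations suffice [6]. Recent work treats concave utilities with linear features [7] and experts that can be queried [8]. Sharp analyses of behavior cloning assume a tabular model [9] or a policy class containing the expert [10].

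The closest result is due to Tiapkin et al. [11]. They clone the expert and then regularize reinforcement learning toward the clone, which takes $\mathrm{poly}(m,H)/(\varepsilon^2n_E)$ interactions at horizon $H$. The product form and the two-stage plan are theirs. Their result for linear MDPs uses reward information and a near-optimal expert from a known parametric class. We remove these requirements and identify the optimal power of $m$.

On the technical side, our center combines defensive forecasting [12], exponentiated-gradient portfolios [13] and the log-concave aggregation used for improper logistic regression [14]. Its analysis uses PAC-Bayesian chaining [15] and the fixed-scenario representation of MDPs [16]. The proximal step uses the conditional relative entropy, as in [1, 17, 18]. Fresh on-policy batches were used to avoid covering arguments in [19], and squared elliptical bonuses appear in [20].

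## 2 Background

### 2.1 Markov Decision Processes

The state space $\mathcal S$ is finite but arbitrarily large, and there are $A\ge2$ actions. A trajectory starts at $s_1\sim\nu_0$. At the pair $z_h=(s_h,a_h)$, the environment draws the next state and an observed *signal* $\psi_h\in\mathbb R^d$ from a law that depends only on $z_h$. Norms are Euclidean, and $\|\psi_h\|\le1$. We write $\bar\psi(z)$ for the mean signal and $Pf(z)$ for the mean of $f$ at the next state.

**Assumption 1 (Linear MDP).** The learner knows features $\phi(z)\in\mathbb R^m$ with $\|\phi(z)\|\le1$, and a number $B\ge1$, with the following property. For all $f:\mathcal S\to[-1,1]$ and $\|w\|\le1$, each of $Pf$ and $\langle w,\bar\psi\rangle$ equals $\langle\phi,\theta\rangle$ for some $\|\theta\|\le B$.

For a discount factor $\gamma\in(0,1)$, let $g_h=(1-\gamma)\gamma^{h-1}$ and $\rho(\pi)=\mathbb E_\pi\sum_{h\ge1}g_h\psi_h$.

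### 2.2 Imitation Learning

Let $\mathcal W$ be a known closed convex subset of the unit ball, onto which we can project efficiently. The error of a policy relative to the expert $\pi_E$ is
$$d_{\mathcal W}(\pi,\pi_E)=\max_{w\in\mathcal W}\langle w,\rho(\pi)-\rho(\pi_E)\rangle .$$
Put $\chi=0$ if $\mathcal W$ is a single point and $\chi=1$ otherwise. Demonstrations contain states and actions, and also signals if $\chi=1$. There are two main examples.

- *The setting of [1].* Here $\psi_h=\phi(z_h)$ lies in the probability simplex, and the transition law mixes $m$ probability measures with weights $\phi(z)$. The set $\mathcal W$ is the simplex or the unit ball. Assumption 1 holds with $B=\sqrt m$.
- *Reinforcement learning from demonstrations.* Here $\psi_h$ is an observed scalar cost with unknown linear mean, and $\mathcal W=\{1\}$.

Our algorithm truncates trajectories at $H=\lceil\log(n_I)/(1-\gamma)\rceil$, so that $\gamma^H\le1/n_I$. Let $\rho^H(\pi)=\mathbb E_\pi\sum_{h\le H}g_h\psi_h$. It is convenient to use the shifted costs
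$$C_h(w)=\tfrac12g_h\big(1+\langle w,\psi_h\rangle\big),\qquad J_w(\pi)=\mathbb E_\pi\sum_{h\le H}C_h(w)=\text{const}+\tfrac12\langle w,\rho^H(\pi)\rangle .$$
For $\|w\|\le1$ they are nonnegative and sum to at most one. We write $c_{w,h}(z)$ for the mean of $C_h(w)$ given $z_h=z$. Markov policies may depend on $h$.

Throughout, $\iota=\log(ABn_I)$, and $O(\cdot)$ hides absolute constants.

## 3 A Betting Viewpoint

For Markov policies, the conditional relative entropy is
$$\mathcal H(\pi\|\pi')=\mathbb E_\pi\sum_{h\le H}\mathrm{KL}\big(\pi_h(\cdot|s_h)\,\|\,\pi'_h(\cdot|s_h)\big).$$
We measure the quality of a center $\pi_0$ by
$$\mathcal G(\tau)=\max_{w\in\mathcal W}\min_\pi\big\{J_w(\pi)-J_w(\pi_E)+\tau\,\mathcal H(\pi\|\pi_0)\big\}.\tag{1}$$
As we will see, $K$ proximal steps from $\pi_0$ leave an optimization error of about $\mathcal G(1/K)$.

The usual way to bound (1) is to take $\pi=\pi_E$. For an arbitrary expert, however, $\mathcal H(\pi_E\|\pi_0)$ cannot be made small. We use the fact that the inner minimizer is an exponential tilt of $\pi_0$ by a linear function of $\phi$. It is then enough that no such tilt predicts the expert much better than $\pi_0$ does.

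For a distribution $p$ on actions and $\lambda\in\mathbb R^m$, define
$$e_\lambda(p;s,a)=\frac{\exp\langle\lambda,\phi(s,a)\rangle}{\sum_{a'}p(a')\exp\langle\lambda,\phi(s,a')\rangle}.$$
This is the factor by which a gambler's wealth grows if it bets on the tilt $\lambda$ against the forecast $p$ and the expert plays $a$. Algorithm 1 chooses forecasts that keep the average wealth of all gamblers bounded.

**Algorithm 1 (Center, with parameter $\tau$).** If $n_E<2Hm$, return the uniform policy. Otherwise set
$$n=\lfloor n_E/H\rfloor,\qquad \varrho=1+2B/\tau,\qquad M=\lceil n^4A^2\log A\rceil,\qquad \eta=\frac{\sqrt{8\log A/M}}{nA}.$$
Assign $n$ separate demonstrations to each step $h$, and keep only their step-$h$ pairs $(s_i,a_i)_{i\le n}$. For $i=1,\dots,n$:

1. Let $\Pi_i$ be the distribution on $\{\|\lambda\|\le\varrho\}$ with density proportional to $\prod_{l<i}e_\lambda(p_l(\cdot|s_l);s_l,a_l)$.
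2. Draw and store independent $\lambda_1,\dots,\lambda_M$, each from a law within total variation $1/(An^2)$ of $\Pi_i$.
3. Define the forecast at any state $s$ by $p_i(\cdot|s)=\frac1M\sum_{j\le M}\bar q_j$, where $q_1$ is uniform and
$$\bar q_j(a)=\Big(1-\frac1n\Big)q_j(a)+\frac1{nA},\qquad q_{j+1}(a)\propto q_j(a)\exp\big(\eta\,e_{\lambda_j}(\bar q_j;s,a)\big).$$

Return $\pi_{0,h}=\frac1n\sum_ip_i$ for each $h$.

**Proposition 1.** *Let $n_I\ge n_E\ge2$, $\tau\ge1/n_I$ and $N=\max\{Hm,n_E\}$. For every expert, the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal G(\tau)\le O\Big(\iota\,\tau\,\frac{H^2m}{N}+\chi\,\frac{(\iota H)^{3/2}}{\sqrt{n_E}}\Big).$$

The dimension appears only in the term proportional to $\tau$, which interaction can reduce. The proof is in Appendix A.

## 4 Proximal Point Imitation from a Learned Center

Proposition 1 suggests taking about $m/(N\varepsilon)$ proximal steps. To match the lower bound, each step may use only about $m/\varepsilon$ rollouts. This raises two difficulties.

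First, the cost weights need about $\varepsilon^{-2}$ updates, far more than the number of proximal steps. We answer them with a *local response* whose guarantee holds for all weights at once. Second, $m/\varepsilon$ samples give regression errors of order $\sqrt\varepsilon$. We design a *sampled proximal step* that pays only for their square.

Both parts use ridge regression. Given pairs $z_1,\dots,z_b$, put
$$\Lambda=\frac{I}{bB^2}+\sum_{i}\phi(z_i)\phi(z_i)^\top,\qquad \omega_i(z)=\phi(z)^\top\Lambda^{-1}\phi(z_i),\qquad u(z)=\phi(z)^\top\Lambda^{-1}\phi(z).$$
The prediction at $z$ from targets $y_i$ is $\sum_i\omega_i(z)y_i$.

**The local response.** Fix a Markov policy $\pi$. Define its vector-valued action values and advantages by
$$Y_h(z)=\mathbb E_\pi\Big[\tfrac12\sum_{l=h}^Hg_l\psi_l\,\Big|\,z_h=z\Big],\qquad U_h(s,a)=Y_h(s,a)-\sum_{a'}\pi_h(a'|s)Y_h(s,a').$$
Let $\mathcal V_\pi(w)=\mathbb E_\pi\sum_h\langle w,U_h(z_h)\rangle^2$, which is convex in $w$.

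From $b$ rollouts of $\pi$, estimate each $Y_h$ by regressing the observed sums on $\phi(z_h)$. Project the predictions onto the ball of radius $1/2$, and center them under $\pi_h$ to obtain $\hat U_h$. Then $\|\hat U_h\|\le1$.

For $\|w\|\le1$, the policy $\pi[w]$ keeps one number in memory, starting from $L_0=1$. With $I_h=\mathbf 1\{L_{h-1}\ge1/2\}$, it updates
$$L_h=L_{h-1}-\tfrac12I_h\langle w,\hat U_h(z_h)\rangle .$$
If $I_h=0$, it follows $\pi_h$. Otherwise it plays $a$ with probability
$$\pi_h(a|s_h)\Big(1-\frac{\langle w,\hat U_h(s_h,a)\rangle}{2L_{h-1}}\Big).$$

**Proposition 2.** *There is a random variable $\mathcal E\ge0$ with $\mathbb E\,\mathcal E\le Hm/b$ such that, simultaneously for all $\|w\|\le1$,*
$$J_w(\pi[w])\le J_w(\pi)-\tfrac14\mathcal V_\pi(w)+\mathcal E .$$

**The sampled proximal step.** Let $R=3+\log b$ and $\alpha=1/(8R)$. Define $\zeta(v)=v$ for $v\ge0$ and $\zeta(v)=e^v-1$ for $v<0$.

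Given $\pi$ and $w$, set $\hat V_{H+1}=0$. For $h=H,\dots,1$, run $b$ new rollouts of $\pi$. Keep only their step-$h$ pairs $z_i$, costs $C_h^i(w)$ and next states $s_i'$, and define
$$
\begin{aligned}
X_h(z)&=\sum_i\omega_i(z)\big(C_h^i(w)+\hat V_{h+1}(s_i')\big)-\tfrac12R^2u(z),\\
\hat Q_h(z)&=\min\{2,\max\{-\log b,\,X_h(z)\}\},\\
\pi_h'(a|s)&\propto\pi_h(a|s)\exp\big(-\alpha\,\zeta(\hat Q_h(s,a))\big),\\
\hat V_h(s)&=\sum_a\pi'_h(a|s)\hat Q_h(s,a)+\tfrac1\alpha\mathrm{KL}\big(\pi'_h(\cdot|s)\,\|\,\pi_h(\cdot|s)\big).
\end{aligned}\tag{2}
$$
The function $\zeta$ is convex in $v$ and concave in $e^v$. This allows the squared bonus $u$ to give optimism in expectation despite the clipping.

**Proposition 3.** *Fix $\|w\|\le1$, a Markov policy $\pi$ with full support, and any Markov policy $\pi^\circ$. Then*
$$J_w(\pi)-\tfrac14\mathcal V_\pi(w)\le J_w(\pi^\circ)+\frac{\mathcal H(\pi^\circ\|\pi)-\mathbb E\,\mathcal H(\pi^\circ\|\pi')}{\alpha}+\frac{3R^3Hm}{b}.$$

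The two propositions contain the same function $J_w(\pi)-\frac14\mathcal V_\pi(w)$, and it is concave in $w$. One proximal step at the average weight therefore pays for any number of local responses.

### 4.1 Implementation

**Algorithm 2 (Imitation from a learned center).** Set
$$N=\max\{Hm,n_E\},\qquad K=\big\lceil\sqrt{n_I/N}\,\big\rceil,\qquad b=\Big\lfloor\frac{n_I}{K(H+2)}\Big\rfloor .$$
If $b=0$, return any policy. Otherwise compute $\pi_0$ by Algorithm 1 with $\tau=1/(\alpha K)$. If $\chi=1$, let $\hat\rho_E$ be the average of $\sum_{h\le H}g_h\psi_h$ over the demonstrations. Pick any $w\in\mathcal W$. For $k=0,\dots,K-1$:

1. **Critic step.** Compute $\hat U$ from $b$ rollouts of $\pi_k$.
2. **Cost step.** Repeat $b$ times: run $\pi_k[w]$ once and observe $S=\sum_{h\le H}g_h\psi_h$; then, if $\chi=1$, replace $w$ by the projection of $w+(S-\hat\rho_E)/\sqrt{Kb}$ onto $\mathcal W$.
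3. **Actor step.** Let $\bar w_k$ be the average of the $b$ weights just played. Obtain $\pi_{k+1}$ by applying (2) to $\pi_k$ and $\bar w_k$.

Return the mixed policy $\hat\pi$ that follows a uniformly chosen one of the $Kb$ policies played in the cost steps.

The algorithm uses $Kb(H+2)\le n_I$ rollouts. Policies and value functions are evaluated only at states that are encountered.

### 4.2 Theoretical Analysis

**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds and $n_I\ge n_E\ge2$. For every expert, Algorithm 2 satisfies*
$$\mathbb E\,d_{\mathcal W}(\hat\pi,\pi_E)\le O\Big(\iota^3\Big[\frac{\chi H^{3/2}}{\sqrt{n_E}}+\frac{H^2m}{\sqrt{(Hm+n_E)\,n_I}}\Big]\Big).$$
*Running the algorithm and executing $\hat\pi$ take a number of arithmetic operations polynomial in $m,d,A,B,H$ and $n_I$.*

The lower bound holds for all budgets, for trajectories of any length, and with unlimited computation.

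**Theorem 2 (Lower bound).** *Let $m\ge4$, $\gamma\ge1/2$, $n_E\ge1$ and $n_I\ge0$. Consider two-action MDPs with features, signals and transitions as in the setting of [1]. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. The following hold for every learner.*

*(a) If $\mathbf e_1\in\mathcal W$, there are an MDP and a deterministic expert for which*
$$\mathbb E\,d_{\mathcal W}(\hat\pi,\pi_E)\ge\frac{m}{640\sqrt{(m+n_E)(m+n_E+n_I)}}.$$

*(b) If $\mathbf e_1,\mathbf e_2\in\mathcal W$, there are an MDP and an expert for which $\mathbb E\,d_{\mathcal W}(\hat\pi,\pi_E)\ge1/(16\sqrt{n_E})$.*

For $n_I\ge n_E$, the bound in (a) is of order $\min\{1,m/\sqrt{(m+n_E)n_I}\}$. The two theorems therefore give the rate in the abstract, both for the simplex and for the ball. In the next statement $\tilde O$ hides logarithms, so $H$ can be read as $1/(1-\gamma)$.

**Corollary 1 (Resource guarantees).** *Let $\varepsilon\in(0,1)$ be the target expected error.*

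1. *It suffices to have $n_E=\tilde O(H^3\varepsilon^{-2})$ and $n_I=\tilde O(Hm^2+H^3\varepsilon^{-2})$.*
2. *Let $2\le n_E\le H^2m/\varepsilon$. If $\chi=1$, suppose also that $n_E$ is at least as large as in part 1. Then $n_I=\tilde O\big(H^4m^2/((Hm+n_E)\varepsilon^2)\big)$ suffices.*
3. *In the setting of Theorem 2(a), if $m+n_E\le m/(1280\,\varepsilon)$, every learner needs $n_I=\Omega\big(m^2/((m+n_E)\varepsilon^2)\big)$.*

## 5 Discussion and Outlook

Structure in the environment is enough for demonstrations to replace interactions, even when the expert itself cannot be learned. Between $m$ and about $m/\varepsilon$ demonstrations, and once there are enough to account for the unknown cost, the interactions required fall in inverse proportion to $n_E$.

Several questions remain. The lower bounds do not match our powers of the horizon, part of which comes from using separate trajectories for different steps. The upper bound covers $n_I\ge n_E$ and holds in expectation. Unlike [5], we need the expert's states and actions rather than only their feature vectors. Finally, the running time of Algorithm 1 is a polynomial of high degree, and we make no empirical claims.

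## A Proof of Proposition 1

We use two standard facts throughout the appendices.

- *Hoeffding's lemma.* A centered variable $\xi$ in an interval of length $c$ satisfies $\mathbb Ee^\xi\le e^{c^2/8}$.
- *The Gibbs variational formula.* We have $\mathbb E_{q}f-\mathrm{KL}(q\|p)\le\log\mathbb E_pe^f$, with equality when $q\propto pe^f$.

The first lemma bounds the wealth of every gambler on the observed demonstrations.

**Lemma 1.** *Suppose $n_E\ge2Hm$. At each step $h$ of Algorithm 1,*
$$\mathbb E\sup_{\|\lambda\|\le2B/\tau}\ \sum_{i=1}^n\log e_\lambda\big(p_i(\cdot|s_i);s_i,a_i\big)\le m\log(n\varrho)+6 .$$

*Proof.* Fix $i$ and $(s,a)$, and condition on $\Pi_i$. The gains $e_{\lambda_j}(\bar q_j;s,\cdot)$ lie in $[0,nA]$ and have mean one under $\bar q_j$. Since $n\ge2$, their mean under $q_j$ is at most $(1-1/n)^{-1}\le1+2/n$.

Exponential weights with our choice of $\eta$ has average regret at most $nA\sqrt{\log A/(2M)}\le1/n$ [21, Theorem 2.2]. Hence
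$$\frac1M\sum_je_{\lambda_j}(\bar q_j;s,a)\le1+\frac3n .$$
The vector $\lambda_j$ is independent of $\bar q_j$, and replacing its law by $\Pi_i$ changes the expectation by at most $nA/(An^2)=1/n$. Since $e_\lambda(p;s,a)$ is convex in $p$,
$$\mathbb E\int e_\lambda\big(p_i(\cdot|s);s,a\big)\,\Pi_i(d\lambda)\le1+\frac4n .$$

Let $W_i$ be the average of $\prod_{l\le i}e_\lambda(p_l(\cdot|s_l);s_l,a_l)$ over the ball of radius $\varrho$. Then $W_i/W_{i-1}$ is the integral above, evaluated at $(s_i,a_i)$. That pair is independent of everything used to build $p_i$. Therefore $\mathbb EW_n\le e^4$, and so $\mathbb E\log W_n\le4$.

Each $\log e_\lambda$ is $2$-Lipschitz in $\lambda$. If $\|\lambda\|\le\varrho-1$, restricting the average to the ball of radius $1/n$ around $\lambda$ gives
$$\log W_n\ge\sum_i\log e_\lambda\big(p_i(\cdot|s_i);s_i,a_i\big)-2-m\log(n\varrho).$$
Take the supremum over $\lambda$ and then expectations. ∎

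The second lemma passes from the sample to the population, uniformly in $w$ and with no dependence on the dimension. Below, $\xi$ is a standard Gaussian vector in $\mathbb R^d$.

**Lemma 2.** *Let $z_1,\dots,z_T$ be an adapted sequence, and let $f_t(w;z)\in[-1,1]$ be predictable random functions. Suppose there is $\kappa\ge1$ such that*
$$\mathbb E_\xi\big|f_t(w+\sigma\xi;z)-f_t(w;z)\big|\le\kappa\sigma\qquad\text{for all }w\in\mathbb R^d,\ z,\ \sigma>0 .$$
*Define $D_f(w)=\sum_t\big(\mathbb E_{t-1}f_t(w;z_t)-f_t(w;z_t)\big)$. Then*
$$\mathbb E\sup_{\|w\|\le1}D_f(w)\le5\kappa\sqrt T\,(1+\log T).$$

*Proof.* Let $G_\sigma f(w;z)=\mathbb E_\xi f(w+\sigma\xi;z)$. Consider any predictable sequence $f'$ bounded by $c$ in absolute value. For $\beta>0$ and $\|w\|\le1$, the Gibbs formula applied to $\mathcal N(w,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ gives
$$\beta D_{G_\sigma f'}(w)\le\frac1{2\sigma^2}+\log\mathbb E_\xi\exp\big(\beta D_{f'}(\sigma\xi)\big).$$
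By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\beta^2c^2T/2$. Optimizing $\beta$ yields
$$\mathbb E\sup_{\|w\|\le1}D_{G_\sigma f'}(w)\le c\sqrt T/\sigma.\tag{3}$$

Let $\sigma_j=2^{-j}$ and $r=\lceil\frac12\log_2T\rceil$. Since $G_\sigma G_{\sqrt3\sigma}=G_{2\sigma}$,
$$f=G_1f+\sum_{j=1}^rG_{\sigma_j}\big(f-G_{\sqrt3\sigma_j}f\big)+\big(f-G_{\sigma_r}f\big).$$
Apply (3) with $c=1$ to the first term, and with $c=\sqrt3\kappa\sigma_j$ to the $j$-th summand. The last term is bounded by $\kappa\sigma_r$ pointwise. The total is at most $\sqrt T+\sqrt3r\kappa\sqrt T+2\kappa\sqrt T$, which implies the claim. ∎

*Proof of Proposition 1.* Write $\operatorname{smin}_pQ=-\tau\log\sum_ap(a)e^{-Q(a)/\tau}$. For $w\in\mathbb R^d$, set $V^w_{H+1}=0$ and
$$Q^w_h=c_{w,h}+PV^w_{h+1},\qquad V^w_h(s)=\operatorname{smin}_{\pi_{0,h}(\cdot|s)}Q^w_h(s,\cdot).$$
By the Gibbs formula and backward induction, these are the optimal values for the objective $J_w(\pi)+\tau\mathcal H(\pi\|\pi_0)$. Let $\mu_h$ be the law of $z_h$ under the expert. Telescoping along an expert trajectory gives
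$$\mathcal G(\tau)=\max_{w\in\mathcal W}\sum_h\mathbb E_{(s,a)\sim\mu_h}\big[V^w_h(s)-Q^w_h(s,a)\big].\tag{4}$$

If $n_E<2Hm$, the center is uniform and each integrand is at most $\tau\log A$. Since $H\le2H^2m/N$ in this case, the claim follows. Assume from now on that $n_E\ge2Hm$, so that $N=n_E$.

**Reduction to the sample.** Let $p_{h,i}$ and $z_{h,i}$ be the forecasts and demonstration pairs of step $h$. Define
$$f_{h,i}(w;s,a)=\operatorname{smin}_{p_{h,i}(\cdot|s)}Q^w_h(s,\cdot)-Q^w_h(s,a),$$
clipped to $[-1,1]$. The clipping is inactive for $\|w\|\le1$, because then $Q_h^w\in[0,1]$.

Order the indices by decreasing $h$, and then by increasing $i$. The function $Q^w_h$ depends on the center only at later steps, and these use other demonstrations. Hence $f_{h,i}$ is predictable, and $z_{h,i}$ has conditional law $\mu_h$. Since $\operatorname{smin}_p$ is convex in $p$, (4) gives
$$n\,\mathcal G(\tau)\le\sup_{w\in\mathcal W}\sum_{h,i}f_{h,i}(w;z_{h,i})+\sup_{w\in\mathcal W}D_f(w).\tag{5}$$

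**The first term.** Let $\|w\|\le1$. Assumption 1 and the identity $P1=1$ show that $Q^w_h=\langle\phi,\theta\rangle$ with $\|\theta\|\le2B$. For $\lambda=-\theta/\tau$, we have $f_{h,i}(w;s,a)=\tau\log e_\lambda(p_{h,i}(\cdot|s);s,a)$. By Lemma 1, the first term of (5) has expectation at most $\tau H(m\log(n\varrho)+6)=O(\iota\tau Hm)$.

**The second term.** If $\chi=0$, this term has mean zero. Otherwise we check the hypothesis of Lemma 2. Each $Q_h^w(z)$ is a minimum over policies of affine functions of $w$, and $\operatorname{smin}_p$ is $1$-Lipschitz in the supremum norm. Hence, for all $w,v\in\mathbb R^d$,
$$|f_{h,i}(w+v;s,a)-f_{h,i}(w;s,a)|\le\sup_\pi\Big|\mathbb E_\pi\Big[\sum_{l=h}^Hg_l\langle v,\bar\psi(z_l)\rangle\,\Big|\,s_h=s\Big]\Big|.$$

Represent each transition as a deterministic function of the current pair and an independent uniform seed. Given the seeds, at most $A^H$ trajectories start from $s$, and each has $\|\sum_lg_l\bar\psi(z_l)\|\le1$. The right side is at most the expectation, over the seeds, of the largest absolute inner product between $v$ and these vectors. For $v=\sigma\xi$, the Gaussian maximal inequality bounds its mean by $\sigma\sqrt{2\log(2A^H)}$.

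Thus Lemma 2 applies with $\kappa=2\sqrt{H\log A}$ and $T=Hn$. The second term of (5) has expectation $O(\iota^{3/2}H\sqrt n)$. To conclude, divide by $n$ and use $n\ge n_E/(2H)$. ∎

## B Proof of Proposition 2

**Lemma 3 (Ridge regression).**

1. *We have $\sum_i\omega_i(z)^2\le u(z)$.*
2. *If $y=\langle\phi,\theta\rangle$ with $\|\theta\|\le cB$, then $|\sum_i\omega_i(z)y(z_i)-y(z)|\le c\sqrt{u(z)/b}$.*
3. *If $z,z_1,\dots,z_b$ are i.i.d., then $\mathbb E\min\{1,u(z)\}\le2m/b$.*

*Proof.* Part 1 follows from $\sum_i\phi(z_i)\phi(z_i)^\top\preceq\Lambda$.

In part 2, the difference equals $-\phi(z)^\top\Lambda^{-1}\theta/(bB^2)$. Apply Cauchy–Schwarz and $\Lambda^{-1}\preceq bB^2I$.

For part 3, use $\min\{1,u\}\le2u/(1+u)$. By the Sherman–Morrison formula, $u/(1+u)$ is the ridge leverage score of $z$ among all $b+1$ points. These scores are exchangeable and sum to at most $m$. ∎

*Proof of Proposition 2.* Let $\mathcal E=\frac14\mathbb E_\pi\sum_h\|\hat U_h(z_h)-U_h(z_h)\|^2$.

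**The size of $\mathcal E$.** For each unit vector $v$, the function $\langle v,Y_h\rangle$ is linear in $\phi$ with coefficient norm at most $B$. Condition on the regression points. By Lemma 3, the prediction at $z$ has squared bias at most $u(z)/b$ and total variance at most $u(z)/4$.

Projection does not increase the error and caps it at one. The mean squared error is thus at most $2\min\{1,u(z)\}$. Centering is a contraction in $L^2(\pi_h(\cdot|s))$, so Lemma 3(3) gives $\mathbb E\,\mathcal E\le Hm/b$.

**The gain.** Fix $\hat U$ and $w$, and write $x_h=\langle w,U_h(z_h)\rangle$ and $\hat x_h=\langle w,\hat U_h(z_h)\rangle$. The likelihood ratio of a trajectory under $\pi[w]$ relative to $\pi$ is
$$L_H=1-\tfrac12\sum_hI_h\hat x_h .$$
Under $\pi$, the variable $\hat x_h$ has mean zero given the history up to $s_h$. Revealing $a_h$ then changes the conditional mean of the total cost by $x_h$. Therefore
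$$J_w(\pi[w])-J_w(\pi)=-\tfrac12\mathbb E_\pi\sum_hI_h\hat x_hx_h\le-\tfrac14\mathbb E_\pi\sum_hI_h(x_h^2+\hat x_h^2)+\mathcal E,\tag{6}$$
where we used $2\hat xx=x^2+\hat x^2-(\hat x-x)^2$.

It remains to account for the steps with $I_h=0$. Once $I_h=0$, all later indicators vanish and $L_H<1/2$. The $x_h$ are among the increments of the Doob martingale of the total cost, which lies in $[0,1]$. From any stopping time on, their squares therefore have conditional expected sum at most one. By Chebyshev's inequality,
$$\mathbb E_\pi\sum_h(1-I_h)x_h^2\le\mathbb P_\pi(L_H<1/2)\le4\,\mathbb E_\pi(L_H-1)^2=\mathbb E_\pi\sum_hI_h\hat x_h^2 .$$
Hence $\mathcal V_\pi(w)\le\mathbb E_\pi\sum_hI_h(x_h^2+\hat x_h^2)$. Substitute this into (6). ∎

## C Proof of Proposition 3

We bound $\mathbb E\hat V_1(s_1)$ from above and from below. Write $c_h=c_{w,h}$, and let $V_h^\pi,Q_h^\pi\in[0,1]$ be the value functions of $\pi$ for this cost.

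**Preliminaries.** The function $\zeta$ is convex, increasing and $1$-Lipschitz. It satisfies $\zeta(v)\ge\max\{v,-1\}$, and $\zeta\circ\log$ is concave. For every action $a$, convexity, the Lipschitz property and the definition of $\pi'$ give
$$
\begin{aligned}
\zeta(\hat V_h(s))&\le\mathbb E_{\pi'_h}\zeta(\hat Q_h(s,\cdot))+\tfrac1\alpha\mathrm{KL}\big(\pi'_h(\cdot|s)\,\|\,\pi_h(\cdot|s)\big)\\
&=\zeta(\hat Q_h(s,a))+\tfrac1\alpha\log\frac{\pi'_h(a|s)}{\pi_h(a|s)}.
\end{aligned}\tag{7}
$$
For some $a$ the logarithm is nonpositive, so $\hat V_h\le2$. Also $\hat V_h\ge-\log b$. The regression targets in (2) thus lie in an interval of length $R$.

Fix $h$ and $z$. Let $\mathbb E_h$ denote expectation given the data of later steps and the regression points of step $h$. Under this conditioning, $y=c_h+P\hat V_{h+1}$ is a fixed linear function with coefficient norm at most $RB$. The targets are independent, with means $y(z_i)$. Writing $u=u(z)$, we can decompose
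$$X_h(z)=y(z)+\beta+\xi-\tfrac12R^2u,$$
where $\beta$ is the ridge bias and $\xi$ is centered noise. Lemma 3 and Hoeffding's lemma give
$$|\beta|\le R\sqrt{u/b}\le\tfrac14R^2u+\tfrac1b,\qquad\mathbb E_h\xi^2\le\tfrac14R^2u,\qquad\mathbb E_he^\xi\le e^{R^2u/8}.\tag{8}$$

**Upper bound.** By (8), $\mathbb E_he^{X_h(z)}\le e^{y(z)+1/b}$. Concavity of $\zeta\circ\log$ then gives $\mathbb E_h\zeta(X_h(z))\le\zeta(y(z))+1/b$. Clipping raises $\zeta$ by at most $e^{-\log b}=1/b$. Since $c_h\ge0$ and $\zeta$ is convex and $1$-Lipschitz,
$$\mathbb E_h\,\zeta(\hat Q_h(z))\le c_h(z)+P\big[\zeta(\hat V_{h+1})\big](z)+\frac2b .$$
Combine this with (7), and unroll along a trajectory of $\pi^\circ$ that is independent of the data. Using $v\le\zeta(v)$, we obtain
$$\mathbb E\hat V_1(s_1)\le J_w(\pi^\circ)+\frac{\mathcal H(\pi^\circ\|\pi)-\mathbb E\,\mathcal H(\pi^\circ\|\pi')}\alpha+\frac{2H}b.\tag{9}$$

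**Lower bound.** Let $F(v)=v_+^2/(2R)$ for $v\le R$, and $F(v)=v-R/2$ for $v>R$. This function is convex, nondecreasing and $1$-Lipschitz, and its derivative is $1/R$-Lipschitz. Define
$$Z_h(s)=1+V^\pi_h(s)-\hat V_h(s),\qquad Z_h(z)=1+Q^\pi_h(z)-\hat Q_h(z)\le R-1 .$$

*From a pair to the next state.* If the upper clipping is active, then $Z_h(z)\le0$ and $F(Z_h(z))=0$. Otherwise $\hat Q_h(z)\ge X_h(z)$. In both cases,
$$F(Z_h(z))\le F\big(PZ_{h+1}(z)+y(z)-X_h(z)\big)\le F\big(PZ_{h+1}(z)-\xi\big)+\tfrac34R^2u+\tfrac1b .$$
By smoothness and (8), the noise increases the expectation by at most $Ru/8$. We also have $F(Z_h(z))\le R/2$, which covers the case $u>1$. With Jensen's inequality, this yields
$$\mathbb E_hF(Z_h(z))\le P\big[F(Z_{h+1})\big](z)+R^2\min\{1,u\}+\frac1b.\tag{10}$$

*From a state to a pair.* Fix $s$. Let $Z(a)=Z_h(s,a)_+$ and $x(a)=Q^\pi_h(s,a)-V^\pi_h(s)=\langle w,U_h(s,a)\rangle$. Then
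$$Z_h(s)\le\mathbb E_{\pi'_h}[Z-x]-\tfrac1\alpha\mathrm{KL}(\pi'_h\|\pi_h)\le\tfrac1\alpha\log\mathbb E_{\pi_h}e^{\alpha(Z-x)} .$$
Under $\pi_h$, the variable $x$ has mean zero, and $Z-x$ stays within $R\le1/\alpha$ of its mean. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
$$Z_h(s)\le\mathbb E_{\pi_h}Z+2\alpha\operatorname{Var}_{\pi_h}Z+2\alpha\,\mathbb E_{\pi_h}x^2 .$$
Since $F$ is quadratic on $[0,R]$, we have $\mathbb E_{\pi_h}F(Z)=F(\mathbb E_{\pi_h}Z)+\operatorname{Var}_{\pi_h}(Z)/(2R)$. As $F$ is nondecreasing and $1$-Lipschitz, and $2\alpha\le1/(2R)$,
$$F(Z_h(s))\le\mathbb E_{\pi_h}F(Z_h(s,\cdot))+2\alpha\,\mathbb E_{\pi_h}x^2.\tag{11}$$

Unroll (10) and (11) along an independent trajectory of $\pi$. Its pair at step $h$ has the same law as the regression points of that step, so Lemma 3(3) applies. Since $Z_{H+1}=1$,
$$\mathbb EF(Z_1(s_1))\le F(1)+2\alpha\mathcal V_\pi(w)+\frac{2R^2Hm+H}{b}.$$
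Convexity gives $F(v)\ge F(1)+(v-1)/R$, and $2\alpha R=1/4$. Hence
$$J_w(\pi)-\mathbb E\hat V_1(s_1)\le\tfrac14\mathcal V_\pi(w)+\frac{2R^3Hm+RH}b.\tag{12}$$
Add (9) and (12), and use $R+2\le R^3$. ∎

## D Proof of Theorem 1

Let $\Delta=H^2m/\sqrt{Nn_I}$. Since $N\ge(Hm+n_E)/2$, it suffices to prove the bound with $\Delta$ in place of its second term. If $\Delta>1/6$, the claim follows from $d_{\mathcal W}\le2$.

Assume $\Delta\le1/6$. Then $n_I\ge N$: either $N=n_E$, or $N=Hm$ and $n_I\ge36H^3m$. Thus $K\le2\sqrt{n_I/N}$, and $n_I/(K(H+2))\ge Hm/(6\Delta)\ge1$. It follows that
$$\frac{Hm}b\le12\Delta,\qquad\frac{H^2m}{NK}\le\Delta,\qquad Kb\ge\frac{n_I}{6H},\qquad\gamma^H\le\frac1{n_I}\le\Delta.\tag{13}$$
Also $\tau=8R/K\ge1/n_I$, so Proposition 1 applies.

**The comparator.** The $H$-step occupancy measures form a polytope. On it, $J_w$ is linear and $\mathcal H(\cdot\|\pi_0)$ is convex and continuous [17]. The objective in (1) is affine in $w$. By the minimax theorem, there is a Markov policy $\pi^\circ$ with
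$$J_w(\pi^\circ)-J_w(\pi_E)+\tau\mathcal H(\pi^\circ\|\pi_0)\le\mathcal G(\tau)\qquad\text{for all }w\in\mathcal W.\tag{14}$$
This policy is determined before any interaction takes place.

**The policy updates.** Index the cost-step rollouts by $t=1,\dots,T$, where $T=Kb$. Let $w_t$ be the weight, $\tilde\pi_t$ the policy and $S_t$ the observed sum in rollout $t$. Proposition 2 and concavity give, for each iteration $k$,
$$\frac1b\sum_{t\text{ in iteration }k}J_{w_t}(\tilde\pi_t)\le J_{\bar w_k}(\pi_k)-\tfrac14\mathcal V_{\pi_k}(\bar w_k)+\mathcal E_k .$$
The actor step uses new rollouts, so Proposition 3 applies conditionally on everything before it. When we average over $k$, the entropy terms telescope to at most $\tau\mathcal H(\pi^\circ\|\pi_0)$. Using (14), we obtain
$$\mathbb E\,\frac1T\sum_t\big\langle w_t,\rho^H(\tilde\pi_t)-\rho^H(\pi_E)\big\rangle\le2\,\mathbb E\,\mathcal G(\tau)+\frac{8R^3Hm}b.\tag{15}$$

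**The cost updates.** If $\chi=0$, the left side of (15) is already the expected truncated error of $\hat\pi$.

If $\chi=1$, the weights follow projected gradient ascent with step $1/\sqrt T$. The diameter and the gradient norms are at most $2$, so the regret is at most $4\sqrt T$. With $\bar S=\frac1T\sum_tS_t$, this reads
$$\max_{w\in\mathcal W}\langle w,\bar S-\hat\rho_E\rangle\le\frac1T\sum_t\langle w_t,S_t-\hat\rho_E\rangle+\frac4{\sqrt T}.$$
Given the past, $w_t$ is fixed, and $S_t$ has mean $\rho^H(\tilde\pi_t)$ and norm at most one. Hence $\mathbb E\|\bar S-\rho^H(\hat\pi)\|\le T^{-1/2}$. Likewise $\mathbb E\|\hat\rho_E-\rho^H(\pi_E)\|\le n_E^{-1/2}$.

In both cases, adding the truncation error gives
$$\mathbb E\,d_{\mathcal W}(\hat\pi,\pi_E)\le2\,\mathbb E\,\mathcal G(\tau)+\frac{8R^3Hm}b+\chi\Big(\frac5{\sqrt{Kb}}+\frac2{\sqrt{n_E}}\Big)+2\gamma^H .$$
Proposition 1, the bounds (13), $R=O(\iota)$ and $n_I\ge n_E$ now give the stated rate.

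**Computation.** The negative log-density of each $\Pi_i$ is convex, $2n$-Lipschitz and $n$-smooth on a ball of radius $\varrho\in[1,3Bn_I]$. For such a density, projected Langevin Monte Carlo reaches total variation $\delta$ with a number of gradient evaluations polynomial in $m,n,\varrho$ and $1/\delta$ [22].

Given the stored samples, evaluating $\pi_{0,h}$ at a state takes $O(nMAm)$ operations. Each actor step adds one stored vector and one stored matrix per step $h$, so evaluating $\pi_{k,h}$ takes a further $O(kAm^2)$ operations. The remaining work consists of polynomially many such evaluations, ridge regressions and projections. ∎

### D.1 Proof of Corollary 1

By Theorem 1, it suffices up to logarithmic factors that
$$n_E\ge\frac{\chi H^3}{\varepsilon^2}\qquad\text{and}\qquad n_I\ge\max\Big\{n_E,\ \frac{H^4m^2}{(Hm+n_E)\varepsilon^2}\Big\}.$$
Taking $n_E$ of order $H^3\varepsilon^{-2}$ gives part 1. If $n_E\le H^2m/\varepsilon$, the second entry of the maximum is at least $n_E/2$, which gives part 2.

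For part 3, Theorem 2(a) forces $(m+n_E)(m+n_E+n_I)\ge m^2/(640\varepsilon)^2$. By hypothesis, $(m+n_E)^2$ is at most a quarter of the right side. ∎

## E Proof of Theorem 2

For $\delta\le1/4$, the relative entropy between Bernoulli laws with means $\frac12+\delta$ and $\frac12-\delta$ is at most $(2\delta)^2/(\frac14-\delta^2)\le\frac{64}3\delta^2$.

**Part (a).** We place two-armed bandits on rare initial states, in the spirit of the missing-mass construction of [9]. Set
$$G=\Big\lfloor\frac{m-2}2\Big\rfloor\ge\frac m5,\qquad p=\frac1{2(m+n_E)},\qquad\delta=\frac18\sqrt{\frac{m+n_E}{m+n_E+n_I}} .$$
There are two absorbing states: *bad*, with feature $\mathbf e_1$, and *good*, with feature $\mathbf e_2$. There are $G$ further states, each of which is initial with probability $p$. The remaining initial mass is on the good state.

The actions are $\pm1$, and each pair $(i,a)$ with $i\le G$ has its own coordinate vector as feature. Draw $v\in\{\pm1\}^G$ uniformly. From $(i,a)$, the process moves to the bad state with probability $\frac12-\delta av_i$, and to the good state otherwise. The expert plays $v_i$ at state $i$. Taking $w=\mathbf e_1$ gives
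$$d_{\mathcal W}(\hat\pi,\pi_E)\ge2\gamma\delta p\sum_{i\le G}\hat\pi(-v_i\,|\,i).$$

Fix $i$. With probability at least $1-n_Ep\ge1/2$, independently of $v$, no demonstration starts at $i$. Condition on this event and on the other coordinates of $v$. The law of the demonstrations then does not depend on $v_i$.

Each rollout visits $i$ at most once, and does so with probability $p$. By the chain rule, the relative entropy between the learner's observations under $v_i=1$ and under $v_i=-1$ is at most $\frac{64}3n_Ip\delta^2\le\frac16$. By Pinsker's inequality, their total variation distance is at most $1/2$. The conditional mean of $\hat\pi(-v_i|i)$ is therefore at least $1/4$, and its unconditional mean is at least $1/8$.

The error averaged over $v$ is thus at least
$$\frac{\gamma\delta pG}4\ge\frac{m}{640\sqrt{(m+n_E)(m+n_E+n_I)}},$$
and some $v$ attains this bound.

**Part (b).** Take a single initial state whose two actions have features $\mathbf e_1$ and $\mathbf e_2$. Each action leads deterministically to an absorbing state with the same feature. The expert takes the first action with probability $p_E\in\{\frac12-\delta,\frac12+\delta\}$, where now $\delta=1/(8\sqrt{n_E})$.

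If the learner's policy takes that action with probability $\hat p$, then $d_{\mathcal W}(\hat\pi,\pi_E)\ge|\hat p-p_E|$. Rollouts carry no information about $p_E$. The two laws of the demonstrations have relative entropy at most $\frac{64}3n_E\delta^2=\frac13$, and so total variation distance at most $1/2$. The average of the two expected errors is therefore at least $\delta/2=1/(16\sqrt{n_E})$. ∎
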